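# A Short Proof of a Corrected Oracle Property for the Prior Adaptive Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the oracle property of the prior adaptive group lasso in generalized linear models with $O(n^{c})$ groups, $c<1/3$. The objective is optimized over one ball of radius $n^{-1/2}$, centred at an explicit linear statistic. Two comparisons in that ball give exact sparsity and a linear expansion, with no preliminary convergence rate, restricted estimator, Karush–Kuhn–Tucker conditions or union bound. The theorem as printed in Bertelsen (2022) is false, so we prove a corrected form. We keep its design, signal and tuning conditions and state the error conditions that its proof uses implicitly: centred, uncorrelated errors with a bounded score covariance and, for normality, independence and fourth moments. The limiting variance has sandwich form, and the printed conclusion holds exactly when that variance tends to one.

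**Keywords:** Adaptive Group Lasso, Convexity, Oracle Property, Prior Information

**JEL:** C13, C55

## 1 Introduction

This paper revisits the prior adaptive group lasso (pag-lasso) of Bertelsen (2022), which joins the prior lasso of Jiang, He, and Zhang (2016) to the adaptive group lasso of Wang and Leng (2008). The main theoretical claim about it is Theorem 3.3 of Bertelsen (2022), called *the original theorem* below. It says that the estimator selects the relevant groups and is asymptotically normal on them. We prove a corrected version in three short steps, using no outside result deeper than Lyapunov's central limit theorem.

The correction cannot be avoided. The printed variance is wrong even for a perfect prior, and the printed condition on the prior allows a bias that destroys sparsity. Our version has the same growth exponents and tuning conditions. Its conditions on the errors, (A7a)–(A7c) below, are all used in the original proof. Whenever the variance identity asserted in that proof is true, our conclusion is the printed one.

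Oracle properties are usually proved in stages. Fan and Li (2001) and Fan and Peng (2004) obtain a convergence rate, then sparsity, and then expand the first-order conditions. Zou (2006) treats a fixed dimension by a limit theorem for convex processes and a separate Karush–Kuhn–Tucker (KKT) argument. Bertelsen (2022) adapts the proofs of Wang and Tian (2019). He proves a rate, checks the KKT conditions for a restricted estimator by a union bound, and then derives normality. Each stage has its own Taylor expansion, and parts of the first two are left to the earlier paper. Solving a restricted problem and then verifying the full optimality conditions is also the method of Wainwright (2009), Lee, Sun, and Taylor (2015), Li et al. (2015), and Gauss and Nagler (2024), who reach higher dimensions than we do. Xu et al. (2026) prove a weak oracle property for a lasso with several priors.

Our argument draws on two known ideas. Hjort and Pollard (1993, Lemma 2) avoid a separate consistency proof by localizing a convex objective around the minimizer of an approximation to it. That gives closeness but no exact zeros. Fan and Li (2001, Lemma 1) obtain exact zeros by showing that deleting the irrelevant coefficients improves the objective, an instance of exact penalization (Clarke, 1983). Our contribution is to apply both ideas on the same small ball, centred at a linear statistic whose irrelevant coordinates vanish. Deleting those coordinates never leaves the ball, and one expansion of the score serves the whole proof. Because the centre is explicit, a variance calculation bounds the remainder. The bound on the unweighted Gram matrix that the original proof takes for granted is not needed.

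Section 2 defines the estimator, Section 3 states the results, Section 4 gives counterexamples to the printed statement, and Section 5 concludes. The main proof is Appendix A, which does not depend on the other appendices.

## 2 The Method

Let $x_1,\dots,x_n\in\mathbb R^{q_n}$ be the rows of the design $X$. The responses $Y_i$ are independent. They follow a nondegenerate exponential family with density $\exp(yt-\phi(t)+\psi(y))$, at the natural parameters $t_i=x_i^T\beta_0$. Thus $Y_i$ has mean $\phi'(t_i)$ and variance $v_i=\phi''(t_i)$. The function $\phi$ is strictly convex, and we set it to $+\infty$ outside its domain.

The coefficients form $p_n$ groups $\beta_1,\dots,\beta_{p_n}$, and $x_{ij}$ is the block of $x_i$ belonging to group $j$. The first $k_n\ge1$ groups of $\beta_0$ are nonzero and the others vanish. Superscripts $(1)$ and $(2)$ denote the corresponding parts of a vector. With $\|\cdot\|$ the Euclidean or spectral norm, put

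$$\theta_1=\min_{j\le k_n}\|\beta_{0j}\|,\qquad \Sigma=\frac1n\sum_{i=1}^n v_ix_ix_i^T,\qquad \Sigma_{(1)}=\frac1n\sum_{i=1}^n v_ix_i^{(1)}x_i^{(1)T}.$$

The prior information is a vector $Y^p$ of pseudo-responses with a fixed weight $\eta\ge0$. Write $\ell_n(\beta;Y)=n^{-1}\sum_i(Y_ix_i^T\beta-\phi(x_i^T\beta))$. Given an initial estimator $\tilde\beta$, the pag-lasso $\hat\beta$ maximizes

$$Q_n(\beta)=\ell_n(\beta;Y)+\eta\,\ell_n(\beta;Y^p)-\lambda_n\sum_{j=1}^{p_n}\frac{\|\beta_j\|}{\|\tilde\beta_j\|}.$$

Let $\tilde Y=(Y+\eta Y^p)/(1+\eta)$. As in Jiang et al. (2016), pooling the responses shows that $\hat\beta$ minimizes

$$F(\beta)=L(\beta)+\sum_{j=1}^{p_n}w_j\|\beta_j\|,\qquad L(\beta)=-\ell_n(\beta;\tilde Y),\qquad w_j=\frac{\lambda_n}{(1+\eta)\|\tilde\beta_j\|}.\tag{1}$$

If $\tilde\beta_j=0$, then $w_j=\infty$, with the convention $\infty\cdot0=0$.

Let $\varepsilon_i=Y_i-\phi'(t_i)$ and $\varepsilon_i^p=Y_i^p-\phi'(t_i)$. The pooled error, the score, and the covariance matrix that we need are

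$$e_i=\frac{\varepsilon_i+\eta\varepsilon_i^p}{1+\eta},\qquad Z=\frac1n\sum_{i=1}^nx_ie_i,\qquad V=\frac1n\sum_{i=1}^n\mathbb E[e_i^2]\,x_i^{(1)}x_i^{(1)T}.$$

We treat $X$ as fixed, because the assumptions constrain the realized design. For a random design, read all expectations as conditional on $X$. The moment bounds then need to hold only in probability, and the proof is unchanged. In its last step, the conditional distribution functions converge in probability, which gives the unconditional limit.

## 3 Theoretical Results

### 3.1 Assumptions

The first six assumptions are those of Bertelsen (2022). Here $M$ and $\tau$ are positive constants.

- **(A1)** $q_n=O(p_n)$, and $\beta_0^{(1)}$ has $O(k_n)$ coordinates.
- **(A2)** $\|\tilde\beta-\beta_0\|=O_P(\sqrt{p_n/n})$.
- **(A3)** The spectrum of $\Sigma$, and hence that of $\Sigma_{(1)}$, lies in $[\tau,M]$.
- **(A4)** $\|x_{ij}\|\le M$ for all $i$ and $j$.
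- **(A5)** $|\phi'''(x_i^T\beta)|\le M$ for all $i$ whenever $\|\beta-\beta_0\|\le\rho_n$, where $\rho_n\sqrt{n/p_n}\to\infty$.
- **(A6)** $p_n=O(n^{c_1})$ and $\theta_1\ge M^{-1}n^{(c_2-1)/2}$, where $0<3c_1<c_2\le1$.

The original (A5) refers to a large open set around $\beta_0$ without giving its size. We ask only that it contain the balls on which the original proof expands the likelihood. The tuning conditions are also the original ones:

$$\lambda_nn^{(2-c_2+c_1)/2}\to0,\qquad \lambda_nn^{1-c_1}\to\infty.\tag{2}$$

The original theorem further assumes a fourth moment for $\varepsilon_i$, and a condition (A7) that $\mathbb E[e_i^2]$ is bounded and the errors are uncorrelated with the covariates. It asserts sparsity and that, for unit vectors $\alpha_n$,

$$T_n:=\sqrt n\,\alpha_n^T\Sigma_{(1)}^{1/2}\big(\hat\beta^{(1)}-\beta_0^{(1)}\big)\xrightarrow{d}\mathcal N(0,1).\tag{3}$$

Section 4 shows that both assertions can fail. We use the following conditions instead.

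- **(A7a)** The $e_i$ have mean zero and are uncorrelated, and $n^{-1}\sum_i\mathbb E[e_i^2]\le M$.
- **(A7b)** $\|V\|\le M$.
- **(A7c)** The $e_i$ are independent, and $n^{-1}\sum_i\mathbb E[e_i^4]\le M$.

The original proof relies on all three. Its Appendices C and D drop the cross terms between observations. Its Appendix E takes the errors to be centred, applies the Lindeberg–Feller theorem, and uses fourth moments of the pooled error. That appendix also sets the variance of the normalized score equal to one for every $\alpha_n$. This amounts to $V=\Sigma_{(1)}$, which is stronger than (A7b).

By (A3), condition (A7b) is automatic when $\mathbb E[e_i^2]\le Mv_i$ for all $i$. This includes the case $\eta=0$ and the linear model with bounded error variances.

### 3.2 The oracle property

Define

$$s_n^2=\alpha_n^T\Sigma_{(1)}^{-1/2}\,V\,\Sigma_{(1)}^{-1/2}\alpha_n.$$

**Theorem 3.1.** *(Oracle property) Assume (A1)–(A6), (A7a), (A7b) and (2). With probability tending to one, $Q_n$ has a unique maximizer $\hat\beta$. Moreover:*

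1. *Sparsity:* $\mathbb P\big(\{j:\hat\beta_j\ne0\}=\{1,\dots,k_n\}\big)\to1$.
2. *Linear expansion:* $\big\|\hat\beta^{(1)}-\beta_0^{(1)}-\Sigma_{(1)}^{-1}Z^{(1)}\big\|=o_P(n^{-1/2})$.
3. *Asymptotic normality: if also (A7c) holds and $\liminf s_n>0$, then* $T_n/s_n\xrightarrow{d}\mathcal N(0,1)$.

The proof of parts 1 and 2 uses the errors only through the bounds $\mathbb E\|Z\|^2=O(p_n/n)$ and $\|\mathbb E[Z^{(1)}Z^{(1)T}]\|=O(1/n)$. These parts therefore extend to any biased or dependent prior that satisfies those two bounds.

**Corollary 3.2.** *Assume (A1)–(A6), (A7a)–(A7c) and (2). Then (3) holds if and only if $s_n\to1$. It holds for every sequence of unit vectors if and only if $\|V-\Sigma_{(1)}\|\to0$.*

This corollary identifies the cases in which the printed limit is right. One is the adaptive group lasso, where $\eta=0$ and $V=\Sigma_{(1)}$. By contrast, if $\varepsilon_i^p$ is independent of $\varepsilon_i$ and has variance $\kappa v_i$, then $s_n^2=(1+\kappa\eta^2)/(1+\eta)^2$. The quality and weight of the prior thus appear in the limit.

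**Proposition 3.3.** *If $\liminf\rho_n>0$ in (A5), then Theorem 3.1 and Corollary 3.2 hold without (A7b).*

This proposition is a supplement for designs outside the reach of the original proof. When the large set in (A5) contains a ball of fixed radius, it shows that (A7b) excludes no case in which (3) holds for all $\alpha_n$. We make no claim when both (A7b) and $\liminf\rho_n>0$ fail.

## 4 Counterexamples

Take the Gaussian model $\phi(t)=t^2/2$ with $n$ even, two groups of size one, $x_i=((-1)^i,1)^T$ and $\beta_0=(1,0)^T$. Let $\tilde\beta$ be least squares, and set $\eta=1$ and $\lambda_n=n^{-3/4}$. Then $\Sigma=I$, and (A1)–(A6) and (2) hold with $c_1=1/10$ and $c_2=1$.

Here $L(\beta)=\frac12\|\beta-\beta_0-Z\|^2$ up to a constant. So $\hat\beta_j$ is $\beta_{0j}+Z_j$ soft-thresholded at $w_j$. Since $w_1=O_P(n^{-3/4})$ and $w_2=O_P(n^{-1/4})$, we have, with $\alpha_n=1$,

$$T_n=\frac1{2\sqrt n}\sum_{i=1}^n(-1)^i(\varepsilon_i+\varepsilon_i^p)+o_P(1),\qquad \hat\beta_2=\frac1{2n}\sum_{i=1}^n(\varepsilon_i+\varepsilon_i^p)+o_P(1).$$

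Each prior below is independent of $Y$ and satisfies the printed (A7).

**The variance must be corrected.** For the perfect prior $\varepsilon_i^p=0$, the limit of $T_n$ is $\mathcal N(0,1/4)$. This contradicts (3), even though (A7a)–(A7c) hold.

**Centring and absence of correlation cannot be dropped.** If $\varepsilon_i^p=1$ for all $i$, then $\hat\beta_2\to1/2$ in probability and sparsity fails. If all $\varepsilon_i^p$ equal one common random sign, the errors are centred, but still $|\hat\beta_2|\to1/2$.

**Independence cannot be dropped from part 3.** Let $\varepsilon_i^p=B\zeta_i$, where $B$ is Bernoulli$(1/2)$ and the $\zeta_i$ are standard normal, all independent. The limit of $T_n$ is an equal mixture of $\mathcal N(0,1/4)$ and $\mathcal N(0,1/2)$, which is not normal.

**Second moments of the prior do not suffice for part 3.** Let the $\varepsilon_i^p$ be independent, equal to $\pm\sqrt n$ with probability $1/(2n)$ each, and zero otherwise. Then $T_n$ converges to $(N+P_1-P_2)/2$, where $N$ is standard normal, $P_1$ and $P_2$ are Poisson$(1/2)$, and the three are independent. This limit has a nonzero fourth cumulant, so it is not normal.

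## 5 Conclusion

Under the original design, signal and tuning conditions, together with (A7a)–(A7c), the corrected oracle property follows from one expansion of the score and two comparisons on a ball. The argument keeps the full range $3c_1<c_2\le1$ and shows when the printed normalization is valid. We have not considered the separate results of Bertelsen (2022) for $q_n>n$, or the distribution theory for priors fitted on the current sample.

## A Proof of theorem 3.1

*Proof.* Write $p=p_n$ and $k=k_n$, and let "w.h.p." mean with probability tending to one. By (A4), $\|x_i\|^2\le M^2p$. By (A6) and (2),

$$\frac{p^3}{n}\to0,\qquad \frac{\sqrt{p/n}}{\theta_1}\to0,\qquad \frac{\lambda_n\sqrt{nk}}{\theta_1}\to0,\qquad \frac{p}{n\lambda_n}\to0.\tag{4}$$

Define $U$ by $U^{(1)}=\Sigma_{(1)}^{-1}Z^{(1)}$ and $U^{(2)}=0$, and consider the ball

$$\mathcal B=\{\beta_0+U+u:\ \|u\|\le n^{-1/2}\}.$$

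With $h_i=x_i^T(\beta-\beta_0)$, differentiation of $L$ gives

$$\nabla L(\beta)=\Sigma(\beta-\beta_0)-Z+R(\beta),\qquad R(\beta)=\frac1n\sum_ix_i\big[\phi'(t_i+h_i)-\phi'(t_i)-v_ih_i\big].\tag{5}$$

The proof compares four numbers:

$$a=\Big(\sum_{j\le k}w_j^2\Big)^{1/2},\qquad b=\min_{j>k}w_j,\qquad \delta=\sup_{\mathcal B}\|R\|,\qquad g=\sup_{\mathcal B}\|\nabla L\|.$$

If $k=p$, set $b=\infty$.

**Step 1: $a+\delta=o_P(n^{-1/2})$ and $g/b=o_P(1)$.**

By (A7a), $\mathbb E\|Z\|^2=n^{-2}\sum_i\|x_i\|^2\,\mathbb E[e_i^2]=O(p/n)$. Hence every point of $\mathcal B$ lies within

$$D:=\|U\|+n^{-1/2}=O_P(\sqrt{p/n})$$

of $\beta_0$. So w.h.p. $D<\rho_n$, and by (A5) the bracket in (5) is at most $Mh_i^2/2$ in absolute value on $\mathcal B$.

On $\mathcal B$ we also have $h_i^2\le2(x_i^TU)^2+2\|x_i\|^2/n$. By (A3), (A7a) and (A7b),

$$\mathbb E(x_i^TU)^2=n^{-1}x_i^{(1)T}\Sigma_{(1)}^{-1}V\Sigma_{(1)}^{-1}x_i^{(1)}\le M\tau^{-2}\|x_i\|^2/n.$$

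Markov's inequality and (4) now give, w.h.p.,

$$\delta\le\frac Mn\sum_i\|x_i\|\Big[(x_i^TU)^2+\frac{\|x_i\|^2}n\Big]=O_P\Big(\frac{p^{3/2}}n\Big)=o_P(n^{-1/2}).\tag{6}$$

By (5), it follows that $g\le MD+\|Z\|+\delta=O_P(\sqrt{p/n})$.

By (A2) and (4), w.h.p. $\|\tilde\beta_j\|\ge\theta_1/2$ for all $j\le k$, and then $a\le2\lambda_n\sqrt k/\theta_1=o(n^{-1/2})$. For $j>k$ we have $\|\tilde\beta_j\|\le\|\tilde\beta-\beta_0\|$. Hence $1/b=O_P(\sqrt{p/n}/\lambda_n)$, and $g/b=O_P(p/(n\lambda_n))=o_P(1)$.

**Step 2: two comparisons.**

Work on the event that $D<\rho_n$, $g<b$ and $a+\delta<\tau n^{-1/2}$, which holds w.h.p. The function $F$ in (1) is lower semicontinuous on $\mathcal B$ and finite at its centre. It therefore has a minimizer over $\mathcal B$, say $\bar\beta=\beta_0+U+u$.

*First, set $u^{(2)}$ to zero.* The resulting point is in $\mathcal B$. The penalty falls by at least $b\|u^{(2)}\|$, while $L$ rises by at most $g\|u^{(2)}\|$. Since $g<b$, minimality forces $u^{(2)}=0$.

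*Second, replace $u$ by $(1-t)u$, with $0<t<1$.* This point is also in $\mathcal B$. The penalty rises by at most $t\sum_{j\le k}w_j\|u_j\|\le ta\|u\|$. Minimality gives $L(\bar\beta)-L(\bar\beta-tu)\le ta\|u\|$, and letting $t\downarrow0$ gives $u^T\nabla L(\bar\beta)\le a\|u\|$.

We have $(\Sigma U-Z)^{(1)}=0$ and $u^{(2)}=0$, so (5) yields

$$a\|u\|\ \ge\ u^T\nabla L(\bar\beta)\ =\ u^T\Sigma u+u^TR(\bar\beta)\ \ge\ \tau\|u\|^2-\delta\|u\|.$$

Therefore

$$\|u\|\le(a+\delta)/\tau<n^{-1/2}.\tag{7}$$

Thus $\bar\beta$ is interior to $\mathcal B$, and by convexity it minimizes $F$ globally. By (A3), $X$ has full column rank, so $F$ is strictly convex on its domain. Hence $\bar\beta$ is the unique minimizer $\hat\beta$.

**Step 3: the conclusions.**

Part 2 follows from (7) and Step 1. For part 1, we have shown that w.h.p. $\hat\beta^{(2)}=0$. Also, w.h.p. $\min_{j\le k}\|\hat\beta_j\|\ge\theta_1-D>0$ by (4).

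For part 3, part 2 and (A3) give

$$T_n=\sum_i\gamma_ie_i+o_P(1),\qquad \gamma_i=n^{-1/2}\alpha_n^T\Sigma_{(1)}^{-1/2}x_i^{(1)},\qquad \gamma_i^2\le\frac{M^2p}{\tau n}.\tag{8}$$

The summands are independent and centred, and their variances add up to $s_n^2$. By (A7c), $\sum_i\mathbb E(\gamma_ie_i)^4=O(p^2/n)\to0$. Lyapunov's theorem states that such a sum, divided by $s_n$, converges to $\mathcal N(0,1)$ whenever $s_n^{-4}\sum_i\mathbb E(\gamma_ie_i)^4\to0$. It applies because $\liminf s_n>0$. $\square$

## B Proof of corollary 3.2

*Proof.* Consider any subsequence along which $s_n\to s\in[0,\infty]$.

- If $s=0$, then $T_n\to0$ in probability, by (8) and Chebyshev's inequality.
- If $0<s<\infty$, then $T_n\xrightarrow{d}\mathcal N(0,s^2)$ by part 3 of the theorem.
- If $s=\infty$, part 3 shows that $T_n$ is not tight.

So (3) holds if and only if every such limit $s$ equals one. Finally,

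$$\sup_{\|\alpha_n\|=1}|s_n^2-1|=\big\|\Sigma_{(1)}^{-1/2}(V-\Sigma_{(1)})\Sigma_{(1)}^{-1/2}\big\|,$$

and by (A3) the right side tends to zero if and only if $\|V-\Sigma_{(1)}\|$ does. $\square$

## C Proof of proposition 3.3

The idea is to bound $\phi'''$ by a multiple of $\phi''$ using exponential tails. Self-concordance bounds of this kind are studied by Liu et al. (2024). We prove the version we need directly.

*Proof.* Condition (A7b) was used only in (6), so it suffices to show again that $\delta=o_P(n^{-1/2})$. Fix $\rho>0$ with $\rho_n\ge\rho$ for large $n$, and let $C$ denote constants depending only on $M$ and $\rho$. Put

$$K=\frac4\rho\log n,\qquad H=D\max_i\|x_i\|=O_P(p/\sqrt n),\qquad A_i=\sup_{|s-t_i|\le D\|x_i\|}|\phi'''(s)|.$$

By (A6), w.h.p. $D\le\rho$, $H\le\rho/2$ and $KH\le1/2$. On this event $A_i\le M$ for all $i$. We claim that

$$A_i\le C\,(v_i\log n+1/n)\qquad\text{whenever }\|x_i\|\ge1.\tag{9}$$

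This is clear if $v_i\ge1$, so suppose that $v_i<1$. By (A5), $|\phi'''|\le M$ on $[t_i-\rho,t_i+\rho]$, and hence $\phi''\le1+M\rho$ there.

Fix $s$ with $|s-t_i|\le D\|x_i\|$, and let $\xi$ be a centred draw from the family at parameter $s$. Then $\mathbb E\xi^2=\phi''(s)$ and $\mathbb E\xi^3=\phi'''(s)$. For $z=\pm\rho/2$,

$$\log\mathbb Ee^{z\xi}=\phi(s+z)-\phi(s)-z\phi'(s)\le C,$$

so $\mathbb Ee^{\rho|\xi|/2}\le C$. When $|\xi|>K$, we have $|\xi|^3\le Ce^{\rho|\xi|/4}\le Ce^{\rho|\xi|/2}/n$. Splitting the third moment at $K$ gives

$$|\phi'''(s)|\le K\phi''(s)+C/n\le K(v_i+A_iH)+C/n.$$

Taking the supremum over $s$ and using $KH\le1/2$ proves (9).

Now let $\beta\in\mathcal B$. Rows with $\|x_i\|<1$ have $h_i^2\le D^2$. For the other rows, use (9) together with $h_i^2\le M^2pD^2$ and $n^{-1}\sum_iv_ih_i^2\le MD^2$, the latter by (A3). Since $p/n\to0$, we obtain $n^{-1}\sum_iA_ih_i^2\le CD^2\log n$. The bracket in (5) is at most $A_ih_i^2/2$ in absolute value, so

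$$\delta\le C\sqrt p\,D^2\log n=O_P\Big(\frac{p^{3/2}\log n}{n}\Big)=o_P(n^{-1/2}),$$

because $3c_1<1$. $\square$
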